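# The Houtman–Maks Index in Large Samples: A Variational Limit Law and an Asymptotically Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Houtman–Maks index is the largest fraction of a consumption dataset that satisfies the Generalized Axiom of Revealed Preference (GARP). It is NP-hard to compute, and its behavior on noisy data has been studied mainly by simulation. We determine this behavior in large samples. For $n$ independent observations on $m\ge2$ goods with a regular density $f$, the index multiplied by $n^{(m-1)/(2m)}$ converges almost surely to $c_mJ(f)$. The constant $c_m$ is universal, and $J(f)$ is the supremum, over convex preferences, of an explicit curvature integral. The same functional gives the exact exponential rate of the probability that the data satisfy GARP. For a utility maximizer who makes small errors, it reduces to a formula in the determinant of the Slutsky matrix. Computationally, we give a subquadratic algorithm that, without knowing $f$, finds a rationalizable subset of asymptotically maximum size. We also determine the asymptotic relaxation gap of the compact formulation of He and Hu (2026).

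## 1. Introduction

A finite record of prices and purchases can be explained by utility maximization exactly when it satisfies GARP (Afriat 1967, Varian 1982). Long records usually fail this test, so empirical work reports how badly they fail. A standard measure is the index of Houtman and Maks (1985), the largest fraction of the observations that passes. It is often interpreted by comparison with simulated choices, such as those of the uniformly random consumer of Bronars (1987).

Research on the Houtman–Maks (HM) index has concentrated on computing it. The problem is NP-hard and hard to approximate (Smeulders et al. 2014). It is polynomially solvable with two goods but NP-hard with three (Boodaghians and Vetta 2015). Exact methods use integer programming (Demuynck and Rehbeck 2023). Recently, He and Hu (2026) used a potential-based form of Afriat's inequalities to obtain a compact formulation, with which they solve instances with a thousand observations.

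Their experiments show an effect that needs explaining. With behavior held fixed, the index falls steadily as observations are added, even for nearly rational consumers. This raises the following question:

> *What does the Houtman–Maks index measure when the dataset is large, and can it then be computed?*

We answer both parts for independent observations with a regular density and any fixed number of goods. The index decays at the rate $n^{-(m-1)/(2m)}$, whatever the density, and its leading coefficient is the value of a variational problem over preferences (Theorem 2). When errors are small, this value is explicit (Corollary 1). It shows that the index depends on how readily the consumer substitutes between goods, as well as on her errors and the sample size.

The main difficulty is that the preference rationalizing an optimal subset depends on the sample and may be very irregular. We represent all candidate preferences as graphs in a compact space. At almost every point, such a graph looks like the preference whose indifference surfaces are parallel paraboloids. This reduces the upper bound to a single local problem. For the lower bound, we use potentials to glue many solutions of that local problem without creating a cycle.

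The gluing is constructive and yields an asymptotically optimal algorithm (Theorem 3). By contrast, the value of the linear relaxation of He and Hu tends to $1/2$ for every regular density (Corollary 2).

Section 2 introduces the model. Section 3 states and proves the limit law, Section 4 treats computation, and Section 5 compares the results with reported experiments.

## 2. Preliminaries

Fix $m\ge2$ and put
$$d:=m-1,\qquad \theta:=\frac{m+1}{2m}=\frac{d+2}{2d+2}\in\Bigl(\frac12,1\Bigr).$$
The letter $C$ denotes constants that may change from line to line.

We record prices $p\in\mathbb R^m_{>0}$ and quantities $q\in\mathbb R^m_{\ge0}$ as a point $\omega=(x,y,z)$ of $\Omega:=\mathbb R^d\times\mathbb R^d\times\mathbb R$, where
$$x=(q_1,\dots,q_d),\qquad y=-(p_1,\dots,p_d)/p_m,\qquad z=q_m.$$
Its *bundle* is $q(\omega)=(x,z)$. Its *budget* is $\beta(\omega)=(y,z-\langle y,x\rangle)$, the slope and intercept of the budget hyperplane. For $\omega,\omega'\in\Omega$, define
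$$b(\omega,\omega'):=z'-z-\langle y,x'-x\rangle .$$
For consumption data this equals $\langle p,q'-q\rangle/p_m$. We write $\omega\to\omega'$ if $b(\omega,\omega')\le0$, that is, if $q(\omega')$ is affordable at $\omega$. A *path* in a set $S$ is a sequence of such arrows between points of $S$.

**Definition 1 (GARP).** A finite set $S\subset\Omega$ satisfies GARP, or is *consistent*, if $b$ vanishes on every arrow of every closed path in $S$.

**Theorem 1 (Afriat's Theorem).** *A set $\{\omega_1,\dots,\omega_n\}$ is consistent if and only if there are numbers $\phi_i$ and $\lambda_i>0$ with $\phi_j-\phi_i\le\lambda_i\,b(\omega_i,\omega_j)$ for all $i,j$. For consumption data, this is equivalent to rationalizability by a strictly increasing utility.*

The first equivalence holds for any square matrix with zero diagonal (Fostel et al. 2004), and hence for arbitrary points of $\Omega$. The HM index of a dataset $D$ is
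$$\mathsf{HM}(D):=\max\bigl\{|S|/|D| : S\subseteq D\text{ is consistent}\bigr\}.$$

**Definition 2.** A Borel probability density $f$ on $\Omega$ is *regular* if it is bounded, vanishes outside a compact subset of $\{x\ge0,\ y<0,\ z\ge0\}$, and there is a closed null set $E\subset\mathbb R^m$ such that $f$ is continuous at every $\omega$ with $q(\omega)\notin E$ and $\beta(\omega)\notin E$.

Throughout, $D_n$ consists of the first $n$ terms of an independent sequence with density $f$. The set $E$ permits jumps at the boundaries of the orthant and of the range of budgets. In particular, both simulation designs of He and Hu, purely random and perturbed Cobb–Douglas, are regular.

**Definition 3.** A *smooth utility* is a $C^\infty$ function $u$ on an open convex set $O\subseteq\mathbb R^m$, with positive partial derivatives, whose level sets are locally graphs $z=g(x)$ with $\nabla^2g$ positive definite. Using the level set through $q=(x,z)$, we put
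$$\omega_u(q):=(x,\nabla g(x),z),\qquad \beta_u(q):=\beta(\omega_u(q)),\qquad A_u(q):=\nabla^2g(x).$$

Thus $\beta_u$ is inverse demand and $A_u$ is, up to sign convention, the Antonelli matrix. The functional of interest is
$$J(f):=\sup_u J(f,u),\qquad J(f,u):=\int_O f(\omega_u(q))^{\theta}\sqrt{\det A_u(q)}\;dq, \tag{1}$$
where $u$ ranges over smooth utilities. We use this definition for every Borel $f\ge0$.

On any line, each critical point of a smooth utility is a strict local maximum. Hence $u$ is quasiconcave and $\beta_u$ is injective. Writing the level sets as $z=g(x,a)$ gives $dq=\partial_ag\,dx\,da$ and $d\beta=\det A_u\,\partial_ag\,dx\,da$, so $\beta_u$ has Jacobian $\det A_u$. The Cauchy–Schwarz inequality then gives, for Borel sets $Q,Q'\subseteq\mathbb R^m$,
$$\int_{Q\cap\beta_u^{-1}(Q')}\sqrt{\det A_u}\;dq\le\sqrt{\operatorname{vol}Q\cdot\operatorname{vol}Q'}. \tag{2}$$
So $J(f)<\infty$ for regular $f$. Also $J(f)>0$: choose a continuity point $(x_0,y_0,z_0)$ where $f>0$, and take $u=z-\langle y_0,x\rangle-|x-x_0|^2/2$ near $(x_0,z_0)$.

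Our results contribute to the literature on the power of revealed preference tests (Bronars 1987, Beatty and Crawford 2011). The closest asymptotic result we know is due to Crawford and Tian (2026). They fix $n$ and show that uniformly random choices pass GARP with probability tending to one as $m$ grows. We know of no earlier limit law for the HM index.

The form of our theorem follows variational limit laws for increasing subsequences (Deuschel and Zeitouni 1995) and for planar points in convex position (Bárány 1999, Ambrus and Bárány 2009). Those problems optimize over one curve. Here the unknown is an entire nested family of convex hypersurfaces.

## 3. A Variational Limit Law

**Theorem 2.** *For each $m\ge2$ there are constants $c_m,\kappa_m\in(0,\infty)$ such that, for every regular density $f$:*

1. *Almost surely,*
$$\lim_{n\to\infty}n^{\frac{m-1}{2m}}\,\mathsf{HM}(D_n)=c_m\,J(f).$$
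2. *The probability $P_n$ that $D_n$ satisfies GARP obeys*
$$\lim_{n\to\infty}n^{\frac{m-1}{m+1}}\,P_n^{1/n}=\kappa_m\,J(f)^{\frac{2m}{m+1}}.$$

Two consequences are immediate. The ratio of two consumers' indices at a common sample size converges to the ratio of their functionals. Moreover, $P_n^{1/n}/\mathsf{HM}(D_n)^{1/\theta}$ converges to a constant depending only on $m$. Thus goodness of fit and the power of the GARP test are tied by a distribution-free law.

The variational problem can be solved when errors are small. Let $u_0$ be a smooth utility whose domain lies in the positive orthant, and let $q_0=(x_0,z_0):=\beta_{u_0}^{-1}$ be its demand. The matrix $\Sigma(\beta):=A_{u_0}(q_0(\beta))^{-1}$ is the negative of the Slutsky matrix of the first $d$ goods, with good $m$ as numeraire.

Draw budgets from a continuous density $\pi$ with compact support in the domain of $q_0$. The consumer buys $x=x_0(\beta)+\sigma\xi$ and spends the remainder on good $m$. The error $\xi$ is independent of $\beta$ and has a continuous, compactly supported density $\nu$ that is maximal at $0$.

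**Corollary 1 (Small-Noise Formula).** *In this model, with the inner limit taken almost surely,*
$$\lim_{\sigma\downarrow0}\lim_{n\to\infty}\bigl(n\sigma^{m+1}\bigr)^{\frac{m-1}{2m}}\,\mathsf{HM}(D_n)=c_m\,\nu(0)^\theta\int\pi(\beta)^\theta\sqrt{\det\Sigma(\beta)}\;d\beta .$$

Thus, in this regime, doubling the errors has the same effect as multiplying the sample size by $2^{m+1}$. Also, of two consumers with the same distribution of budgets and errors, one with an everywhere larger $\det\Sigma$ is scored as more rational.

The proof of Theorem 2 has three stages. Sections 3.1 and 3.2 represent consistent sets as graphs and count them. Section 3.3 defines the local problem, and Section 3.4 shows that it describes every graph almost everywhere. Sections 3.5 and 3.6 prove matching global bounds. We deduce the theorem in Section 3.7 and the corollary in Section 3.8.

### 3.1. Consistent Sets as Graphs

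The product
$$(x_0,y_0,z_0)*(x,y,z):=(x_0+x,\ y_0+y,\ z_0+z+\langle y_0,x\rangle)$$
makes $\Omega$ the Heisenberg group, and $b(\omega,\omega')$ is the last coordinate of $\omega^{-1}*\omega'$. Left translations and the maps $(x,y,z)\mapsto(Mx,M^{-\top}y,z)$, with $M$ invertible, preserve $b$ and volume. The dilation $r\cdot(x,y,z):=(rx,ry,r^2z)$ multiplies $b$ by $r^2$ and volume by $r^{2d+2}$. We call compositions of these maps *symmetries*, and the total dilation factor their *scale*. Symmetries preserve arrows and consistency.

Following the idea of Minty (1962), we also use the coordinates
$$[v,y,s],\qquad v:=x+y,\qquad s:=z+|y|^2/2,$$
always written in square brackets. The change of coordinates preserves volume, and the product and dilations keep the same formulas. The gauge
$$\bigl\|[v,y,s]\bigr\|:=\max\bigl\{|v|,\ |y|,\ |s-\langle v,y\rangle/2|^{1/2}\bigr\}$$
is subadditive and invariant under inversion. Hence $\|\omega^{-1}*\omega'\|$ is a metric. Its closed balls $B(\omega,r)$ are images of $B(0,1)$ under symmetries of scale $r$.

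**Definition 4.** A *leaf* is a convex function $\gamma:\mathbb R^d\to\mathbb R$ with 1-Lipschitz gradient. A *field* is a map $\psi:\mathbb R^{d+1}\to\mathbb R^d$ that admits a pointwise totally ordered collection of leaves whose graphs cover $\mathbb R^{d+1}$ and which satisfy $\nabla\gamma(v)=\psi(v,\gamma(v))$. Its graph is $\Gamma_\psi:=\{[v,\psi(v,s),s]\}$.

The field *carries* $S$ if $S\subset\Gamma_\psi$ and one can choose, for each $\omega=[v,y,s]\in S$, one of its leaves with $\gamma_\omega(v)=s$, so that $\omega\to\omega'$ implies $\gamma_{\omega'}\le\gamma_\omega$.

For $\omega=[v_0,y_0,s_0]$ and $r>0$, define the rescalings
$$\psi^{\omega,r}(v,s):=\frac{\psi(v_0+rv,\ s_0+r\langle y_0,v\rangle+r^2s)-y_0}{r},\qquad \gamma^{\omega,r}(v):=\frac{\gamma(v_0+rv)-s_0-r\langle y_0,v\rangle}{r^2}.$$
Then $\psi^{\omega,r}$ is a field with leaves $\gamma^{\omega,r}$ and graph $r^{-1}\cdot(\omega^{-1}*\Gamma_\psi)$.

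**Lemma 1.**

*(a) Every nonempty consistent set is carried by a field with values in the convex hull of its slopes $y$.*

*(b) If $[v,y,s]\in\Gamma_\psi$, then for all $(v',s')$,*
$$|\psi(v',s')-y|\le2|v'-v|+\sqrt{2\,|s'-s-\langle y,v'-v\rangle|}. \tag{3}$$

*(c) Every sequence of fields $\psi_k$ with $\psi_k(0,0)$ bounded has a subsequence converging locally uniformly to a field.*

*Proof.* Let $\gamma\ge\gamma'$ be leaves and $h=\gamma-\gamma'$. Then $0\le h(v+w)\le h(v)+\langle\nabla h(v),w\rangle+|w|^2/2$. Taking $w=-\nabla h(v)$ gives $|\nabla h|^2\le2h$. In particular, every totally ordered covering collection of leaves defines a field.

For (b), let $\gamma$ be a leaf through $(v,s)$. The preceding inequality gives
$$|\psi(v',s')-y|\le|v'-v|+\sqrt{2|s'-\gamma(v')|}.$$
Since $|\gamma(v')-s-\langle y,v'-v\rangle|\le|v'-v|^2/2$, we obtain (3).

For (a), take $\phi_i,\lambda_i$ from Theorem 1 and define, for $a\in\mathbb R$,
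$$g_a(x):=\max_i\Bigl\{z_i+\langle y_i,x-x_i\rangle+\frac{a-\phi_i}{\lambda_i}\Bigr\},\qquad \gamma_a(v):=\min_x\Bigl\{g_a(x)+\frac{|v-x|^2}2\Bigr\}.$$
The Moreau envelope $\gamma_a$ is a leaf. Its gradients are subgradients of $g_a$, so they lie in the convex hull of the $y_i$. For each $v$, the map $a\mapsto\gamma_a(v)$ is continuous, increasing and onto.

Afriat's inequalities give $g_{\phi_j}(x_j)=z_j$ and $y_j\in\partial g_{\phi_j}(x_j)$. Therefore $\gamma_{\phi_j}(v_j)=s_j$ and $\nabla\gamma_{\phi_j}(v_j)=y_j$. Finally, $\omega_i\to\omega_j$ implies $\phi_j\le\phi_i$.

For (c), inequality (3) and the Arzelà–Ascoli theorem give a subsequential limit $\psi$. For each point of a countable dense subset of $\mathbb R^{d+1}$, choose a leaf of $\psi_k$ through it. Along a further subsequence, all these leaves converge locally uniformly, together with their gradients. The limits are totally ordered and satisfy $\nabla\gamma=\psi(\cdot,\gamma)$. Their closure under locally uniform limits has the same properties, and its graphs cover $\mathbb R^{d+1}$. ∎

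Let $\mu=\mu_\psi$ be the measure on $\Gamma_\psi$ obtained by lifting $dv\,ds$. For $\omega\in\Gamma_\psi$,
$$\mu(B(\omega,r))=r^{d+2}\operatorname{vol}\bigl\{(v,s):\|[v,\psi^{\omega,r}(v,s),s]\|\le1\bigr\}. \tag{4}$$
The last set lies in $\{|v|\le1,|s|\le3/2\}$ and, by (3), contains $\{|v|\le1/4,|s|\le1/8\}$. Hence $\mu(B(\omega,r))$ is comparable to $r^{d+2}$, and $\mu$ is doubling. Two standard facts therefore apply (Heinonen 2001, Theorems 1.6 and 1.8):

- Almost every point is a Lebesgue point of any bounded measurable function.
- If a collection of closed balls contains arbitrarily small balls centered at each point of a set, then a countable disjoint subcollection covers almost all of that set (Vitali's theorem).

### 3.2. An Entropy Bound

We prove both parts of Theorem 2 together. A *family* $\mathcal H$ is a measurable collection of finite subsets of a bounded region of $\Omega$ that contains $\emptyset$ and is closed under taking subsets. Its *support* is the union of its members. We write $\mathcal G(K)$ for the family of consistent subsets of $K$.

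Let $\Pi_h$ be a Poisson process with bounded intensity function $h$, and put
$$W_1(\mathcal H,h):=\mathbb E\max\{|S|:S\subseteq\Pi_h,\ S\in\mathcal H\},\qquad W_2(\mathcal H,h):=\log\mathbb E\,\#\{S\subseteq\Pi_h:S\in\mathcal H\}.$$
From now on, $W$ denotes either functional. It is increasing in $\mathcal H$ and in $h$, and it depends only on the values of $h$ on the support. It also has the following properties.

* **Scaling.** For a symmetry $T$ of scale $r$ and a constant intensity $N$, we have $W(T\mathcal H,N)=W(\mathcal H,Nr^{2d+2})$. Note that $(Nr^{2d+2})^\theta=N^\theta r^{d+2}$.
* **Sums.** Let $\bigoplus_i\mathcal H_i$ consist of the unions $\bigcup_iS_i$ with $S_i\in\mathcal H_i$. Then $W(\bigoplus_i\mathcal H_i,h)\le\sum_iW(\mathcal H_i,h)$, with equality if the supports are disjoint.
* **Unions.** We have $W(\bigcup_{i\le k}\mathcal H_i,h)\le\max_iW(\mathcal H_i,h)+k\bigl(1+(\int h)^{1/2}\bigr)$.

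The sum property is immediate for $W_1$. For $W_2$, the $S_i$ may be taken disjoint. By the multivariate Mecke formula, the expected number of disjoint tuples $(S_i)$ is the product of the individual expectations.

The union property is immediate for $W_2$. For $W_1$, adding a point changes each maximum by at most one, so the Poisson Poincaré inequality bounds its variance by $\int h$. See Last and Penrose (2017) for both tools.

**Lemma 2.** *For each bounded Borel set $K\subset\Omega$, there is $C$ such that the consistent $k$-tuples in $K^k$ have volume at most $k!\,(Ck^{-1/\theta})^k$ for all $k\ge1$. Moreover, $W(\mathcal G(K),N)\le CN^\theta$ for all $N>0$.*

*Proof.* We use the classical grid encoding of Hölder functions. Put $\varepsilon=k^{-1/(d+2)}$. By Lemma 1(a), each consistent tuple lies on the graph of a field with $|\psi|\le C$. At the points of $\varepsilon\mathbb Z^d\times\varepsilon^2\mathbb Z$ in a large box depending only on $K$, round $\psi$ to a nearest value $\bar\psi\in\varepsilon\mathbb Z^d$.

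In a column with $v$ fixed, the first value has at most $C\varepsilon^{-d}$ possibilities. By (3), each later value has at most $C$ possibilities given its predecessor. There are at most $C\varepsilon^{-d}$ columns, each of length at most $C\varepsilon^{-2}$. So there are at most $\exp(C\varepsilon^{-d-2})=e^{Ck}$ arrays $\bar\psi$.

From a point of $\Gamma_\psi\cap K$, follow its leaf to the nearest column and then move to the nearest grid point $(v',s')$. By (3), the original point is within distance $C\varepsilon$ of $[v',\bar\psi(v',s'),s']$. Each array therefore confines $\Gamma_\psi\cap K$ to a set of volume at most $C\varepsilon^{-d-2}\varepsilon^{2d+2}=Ck^{1-1/\theta}$. The consistent tuples thus have volume at most $(Ck^{1-1/\theta})^k$. Since $k^k\le e^kk!$, the first claim follows.

As $1/\theta>1$,
$$e^{W_2(\mathcal G(K),N)}\le1+\sum_{k\ge1}(CNk^{-1/\theta})^k\le\Bigl(1+\sum_{k\ge1}\frac{(CN)^{\theta k}}{k^k}\Bigr)^{1/\theta}\le e^{(CN)^\theta/\theta}.$$
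A consistent set of size $\ell$ has $2^\ell$ consistent subsets, so Jensen's inequality gives $W_1\le W_2/\log2$. ∎

### 3.3. The Local Problem

The local model is the utility $t:=z-|x|^2/2$, for which demand satisfies $y=x$. Direct calculation gives
$$b(\omega,\omega')=t'-t-\langle y-x,\ x'-x\rangle+|x'-x|^2/2. \tag{5}$$
Translations of $(x,t)$ that keep $y-x$ fixed are left translations of $\Omega$.

For a bounded Borel set $Q\subset\mathbb R^m$ and $\delta>0$, let $\mathcal A(Q,\delta)$ be the family of consistent sets $S$ such that

- every point of $S$ has $(x,t)\in Q$ and $|y-x|\le\delta$;
- $t(\omega')\le t(\omega)+\delta^2$ whenever $S$ contains a path from $\omega$ to $\omega'$.

The second condition is what will allow neighboring solutions to be glued. Write $\mathcal A_\delta:=\mathcal A([0,1]^m,\delta)$ and define
$$c(\delta):=\sup_{N>0}N^{-\theta}W(\mathcal A_\delta,N),\qquad c:=\lim_{\delta\downarrow0}c(\delta). \tag{6}$$
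The limit exists by monotonicity and is finite by Lemma 2. We denote it by $c^{(1)}$ or $c^{(2)}$ when the choice of $W$ matters.

The same constant controls every other quadratic model. For a symmetric matrix $0\le H\le I$, put
$$\Delta(H):=\sqrt{\det H\,\det(I-H)},\qquad \tau:=s-\langle v,Hv\rangle/2.$$
Let $\mathcal B(H,\delta)$ be the family of consistent sets $S\subset B(0,1)$ on which $|y-Hv|\le\delta$, and such that $\tau(\omega')\le\tau(\omega)+\delta$ whenever $S$ contains a path from $\omega$ to $\omega'$. Let $V:=\operatorname{vol}(\{|v|\le1\}\times[-1,1])$.

**Lemma 3.** *For every symmetric $0\le H\le I$,*
$$\lim_{\delta\downarrow0}\ \sup_{N>0}N^{-\theta}W(\mathcal B(H,\delta),N)\le c\,V\Delta(H).$$

*Proof.* A point $[v,y,s]$ of the support has $|v|\le1$ and $|\tau|\le1+\delta$. Its coordinates differ by $O(\delta)$ from those of $[v,Hv,s]$.

Suppose first that $0<H<I$. Apply the linear symmetry with $M=(H(I-H)^{-1})^{1/2}$. It sends $[v,Hv,s]$ to the point with $x=y=\Lambda v$ and $t=\tau$, where $\Lambda=(H(I-H))^{1/2}$. It therefore maps $\mathcal B(H,\delta)$ into $\mathcal A(Q_\delta,C\sqrt\delta)$, where $Q_\delta$ is the $C\delta$-neighborhood of
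$$Q=\Lambda\{|v|\le1\}\times[-1,1],\qquad \operatorname{vol}Q=V\Delta(H).$$
Given $\varepsilon>0$, choose $r$ and cover a neighborhood of $Q$ by finitely many translates of $[0,r]^d\times[0,r^2]$ of total volume at most $\operatorname{vol}Q+\varepsilon$. For small $\delta$, the sum and scaling properties give
$$W(\mathcal B(H,\delta),N)\le c(C\sqrt\delta/r)\,(\operatorname{vol}Q+\varepsilon)\,N^\theta .$$
Let $\delta\downarrow0$ and then $\varepsilon\downarrow0$.

Now suppose that $\Delta(H)=0$. After a rotation, $H$ is diagonal with entries $h_j$. Fix $r\in(0,1/2)$. Take $M$ diagonal, with $M_{jj}$ equal to $\sqrt{h_j/(1-h_j)}$, $r$ or $1/r$ according as $0<h_j<1$, $h_j=0$ or $h_j=1$. In these three cases the image of $[v,Hv,s]$ has, respectively,
$$x_j=y_j=\sqrt{h_j(1-h_j)}\,v_j,\qquad (x_j,y_j)=(rv_j,0),\qquad (x_j,y_j)=(0,rv_j).$$
Let $j$ be an index with $h_j\in\{0,1\}$. For small $\delta$, the image of the support satisfies $|y-x|\le2r$ and $|x_j|\le2r$, while $x$ and $t$ are bounded independently of $r$. It is thus covered by $Cr^{-d-1}$ images of $\{(x,t)\in[0,1]^m,\ |y-x|\le2\}$ under symmetries of scale $r$. Lemma 2 gives $W(\mathcal B(H,\delta),N)\le CrN^\theta$, and $r$ is arbitrary. ∎

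### 3.4. Tangent Paraboloids and Smooth Approximation

Fix a compact box $Y\subset(-\infty,0)^d$ with nonempty interior. Let $\Psi$ be the set of fields with values in $Y$. By Lemma 1(c), it is compact under locally uniform convergence.

Part (a) below is closely related to the Rademacher theorem of Vittone (2022) for intrinsic Lipschitz graphs. The ordered leaves allow a direct proof, which adapts an argument of Dafermos (2006) for Burgers' equation.

**Proposition 1.** *For each $\psi\in\Psi$ there is a Borel map $H$ from $\Gamma_\psi$ to symmetric matrices, with $0\le H\le I$, such that:*

*(a) For $\mu$-almost every $\omega$, we have $\psi^{\omega,r}(v,s)\to H(\omega)v$ locally uniformly as $r\downarrow0$.*

*(b) There are smooth utilities $u_\varepsilon$ on $\mathbb R^m$ such that, for every continuous, compactly supported $f\ge0$,*
$$\lim_{\varepsilon\downarrow0}J(f,u_\varepsilon)=\bar J(f,\psi):=\int_{\Gamma_\psi}f^\theta\Delta(H)\,d\mu .$$

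*Proof.* **Step 1: Smoothing.** Close the collection of leaves under locally uniform limits. Label each leaf $\gamma$ by its integral $a$ against the standard Gaussian measure. The leaves are uniformly Lipschitz, so the label is continuous and $|a-\gamma(0)|\le C$. Hence the labeling is proper, and its range is closed and unbounded in both directions. It is injective by the total order. Its range has no gap, since a point strictly between two consecutive leaves would be uncovered.

The leaves can therefore be written as $G(\cdot,a)$, $a\in\mathbb R$, where $G$ is continuous, nondecreasing in $a$, and satisfies $|G(v,a)-a|\le C(1+|v|)$.

Take $h(v)=\langle y^*,v\rangle+\eta\sqrt{1+|v|^2}$, with $y^*$ interior to $Y$ and $\eta>0$ small, so that $\nabla h\in Y$ and $0<\nabla^2h<I$. Let $\chi$ and $\chi_1$ be smooth even probability densities supported in the unit balls of $\mathbb R^d$ and $\mathbb R$. For $\varepsilon\in(0,1)$, choose $\varepsilon'\in(0,\varepsilon)$ so that changing $a$ by at most $\varepsilon'$ changes $G(v,a)$ by at most $\varepsilon^3$ whenever $|v|,|a|\le1/\varepsilon$. Define
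$$G_\varepsilon(v,a):=(1-\varepsilon^3)\iint G(v-\varepsilon w,\ a-\varepsilon'a')\,\chi(w)\chi_1(a')\,dw\,da'+\varepsilon^3\bigl(h(v)+a\bigr).$$
This function is smooth, with $\partial_aG_\varepsilon\ge\varepsilon^3$, $\nabla_vG_\varepsilon\in Y$ and $0<\nabla_v^2G_\varepsilon<I$. Uniformly on bounded sets, $G_\varepsilon=G+O(\varepsilon^2)$, $\nabla_vG_\varepsilon=\nabla_vG+O(\varepsilon)$, and
$$\nabla_v^2G_\varepsilon(v,a)=\varepsilon^{-2}\int G(v-\varepsilon w,a)\,\nabla^2\chi(w)\,dw+O(\varepsilon). \tag{7}$$
Define $\psi_\varepsilon(v,s):=\nabla_vG_\varepsilon(v,a)$ and $H_\varepsilon(v,s):=\nabla^2_vG_\varepsilon(v,a)$, where $a$ solves $G_\varepsilon(v,a)=s$. This $a$ stays bounded when $(v,s)$ does, so $\psi_\varepsilon\to\psi$ locally uniformly.

**Step 2: A weak equation.** For $e\in\mathbb R^d$, let $\partial_e$ denote the derivative in $v$ along $e$. Differentiating $\psi_\varepsilon(v,G_\varepsilon)=\nabla_vG_\varepsilon$ gives
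$$\partial_e\langle\psi_\varepsilon,e\rangle+\tfrac12\,\partial_s\langle\psi_\varepsilon,e\rangle^2=\langle e,H_\varepsilon e\rangle .$$
Let $H$ be a weak-$*$ limit point of $H_\varepsilon$ in $L^\infty$, regarded also as a function on $\Gamma_\psi$. Then, in distributions,
$$\partial_e\langle\psi,e\rangle+\tfrac12\,\partial_s\langle\psi,e\rangle^2=\langle e,He\rangle\qquad\text{for all }e. \tag{8}$$
By a change of variables, $\psi^{\omega,r}$ satisfies (8) with $H$ replaced by $H(v_0+rv,\ s_0+r\langle y_0,v\rangle+r^2s)$.

**Step 3: Proof of (a).** Let $\omega\in\Gamma_\psi$ be a Lebesgue point of $H$. By (3), a bounded set of rescaled points $(v,s)$ corresponds to a subset of $B(\omega,Cr)$. Hence the rescaled matrices converge to $H(\omega)$ in $L^1_{\rm loc}$. By Lemma 1(c), it suffices to prove the following claim: a field $\psi$ with $\psi(0,0)=0$ that satisfies (8) with constant $H$ equals $Hv$.

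Let $\gamma$ be a leaf of such a field, and take $0\le\zeta\in C_c^\infty(\mathbb R^d)$. Define the continuous functions
$$F_1(\sigma):=\frac12\int\zeta(v)\bigl(\langle\psi(v,\gamma(v)+\sigma),e\rangle-\partial_e\gamma(v)\bigr)^2dv,$$
$$F_2(\sigma):=\int\Bigl(\langle\psi(v,\gamma(v)+\sigma),e\rangle\,\partial_e\zeta(v)+\langle e,He\rangle\,\zeta(v)\Bigr)dv .$$
Test (8) against the $C^1_c$ function $\zeta(v)\zeta_1(s-\gamma(v))$, where $\zeta_1\in C_c^\infty(\mathbb R)$. Since $\int\zeta_1'=0$, the result is $\int(F_2\zeta_1+F_1\zeta_1')\,d\sigma=0$. Thus $F_1$ is $C^1$ and $F_1'=F_2$.

But $F_1\ge0=F_1(0)$, so $F_2(0)=0$. This says that $\partial_e^2\gamma=\langle e,He\rangle$ in distributions. Every leaf is therefore $\langle v,Hv\rangle/2$ plus an affine function. The total order forces the affine functions to have a common slope, which is zero because $\psi(0,0)=0$. This proves the claim.

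**Step 4: Proof of (b).** Let $\omega=[v,y,s]$ be a point where (a) holds. Let $\gamma=G(\cdot,a)$, where $G_\varepsilon(v,a)=s$. Since $\gamma(v)=s+O(\varepsilon^2)$, the leaves $\gamma^{\omega,\varepsilon}$ are locally bounded, uniformly in $\varepsilon$. By (a), their gradients converge locally uniformly to $w\mapsto H(\omega)w$. Affine functions integrate to zero against $\nabla^2\chi$, so (7) gives
$$H_\varepsilon(v,s)=\int\gamma^{\omega,\varepsilon}(-w)\,\nabla^2\chi(w)\,dw+O(\varepsilon)\longrightarrow H(\omega).$$

It remains to construct the utilities. For fixed $a$, the map $v\mapsto x=v-\nabla_vG_\varepsilon(v,a)$ has positive definite derivative and differs from the identity by a bounded map. It is thus a diffeomorphism of $\mathbb R^d$. Consequently
$$g(x,a):=\max_v\{G_\varepsilon(v,a)-|v-x|^2/2\}$$
is smooth, with
$$\partial_ag=\partial_aG_\varepsilon\ge\varepsilon^3,\qquad \nabla_xg=\nabla_vG_\varepsilon\in Y,\qquad \nabla_x^2g=H_\varepsilon(I-H_\varepsilon)^{-1}.$$
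The equation $g(x,u_\varepsilon(x,z))=z$ defines a smooth utility on $\mathbb R^m$. For it, $\omega_{u_\varepsilon}(x,z)=[v,\psi_\varepsilon(v,s),s]$ and $dx\,dz=\det(I-H_\varepsilon)\,dv\,ds$. Therefore
$$J(f,u_\varepsilon)=\int f\bigl([v,\psi_\varepsilon(v,s),s]\bigr)^\theta\Delta(H_\varepsilon)\,dv\,ds,$$
and dominated convergence proves (b). ∎

### 3.5. From Local Estimates to the Upper Bound

**Proposition 2.** *Let $f\ge0$ be continuous and vanish outside a compact set $K\subset\{y\in Y\}$. Then*
$$\limsup_{N\to\infty}N^{-\theta}W(\mathcal G(K),Nf)\le c\,\sup_{\psi\in\Psi}\bar J(f,\psi)\le c\,J(f).$$

*Proof.* The second inequality follows from Proposition 1(b). For the first, fix $\varepsilon\in(0,1)$ and $\psi\in\Psi$. We construct a neighborhood $U_\psi$ of $\psi$ and a family $\mathcal H_\psi$ with two properties. First, $\mathcal H_\psi$ contains every consistent subset of $K$ carried by a field in $U_\psi$. Second,
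$$W(\mathcal H_\psi,Nf)\le\bigl(c\,\bar J(f,\psi)+C\varepsilon\bigr)N^\theta\qquad\text{for all }N, \tag{9}$$
with $C$ independent of $\psi$ and $\varepsilon$.

This suffices. Finitely many $U_\psi$ cover $\Psi$, so by Lemma 1(a) the corresponding families cover $\mathcal G(K)$. The union property then adds only $O(\sqrt N)=o(N^\theta)$.

**Good balls.** Let $\omega\in\Gamma_\psi\cap K$ be a Lebesgue point of $f^\theta\Delta(H)$ at which Proposition 1(a) holds. By Lemma 3, choose $\delta=\delta(\omega)\in(0,1)$ such that
$$W(\mathcal B(H(\omega),\delta),N)\le\bigl(c\,\Delta(H(\omega))+\varepsilon\bigr)VN^\theta\qquad\text{for all }N.$$
By (4), $\mu(B(\omega,r))/r^{d+2}\to V$. So for all sufficiently small $r<1$,
$$|\psi^{\omega,r}(v,s)-H(\omega)v|<\delta/2\quad\text{on }R:=\{|v|\le1,\ |s|\le3\}, \tag{10}$$
$$\Bigl(\max_{B(\omega,r)}f\Bigr)^\theta\bigl(c\,\Delta(H(\omega))+\varepsilon\bigr)Vr^{d+2}\le\int_{B(\omega,r)}\bigl(cf^\theta\Delta(H)+C\varepsilon\bigr)d\mu . \tag{11}$$
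Exclude the countably many radii for which the sphere has positive measure. By Vitali's theorem, finitely many such balls $B(\omega_i,r_i)$ are disjoint on $\Gamma_\psi$ and cover all of $\Gamma_\psi\cap K$ except a set of measure less than $\varepsilon$. Call these balls *good*.

**The remainder.** The part of $\Gamma_\psi\cap K$ outside the corresponding open balls is compact and has measure less than $\varepsilon$. For small $r$, its $r$-neighborhood also has measure less than $\varepsilon$. Take a maximal $r$-separated subset of this part. The open balls of radius $r$ around its points cover the remainder, and those of radius $r/3$ are disjoint. By (4), there are at most $C\varepsilon r^{-d-2}$ of these *residual* balls.

**The family.** Let $\mathcal H_\psi$ be the sum of the families $\omega_i*\bigl(r_i\cdot\mathcal B(H(\omega_i),\delta(\omega_i))\bigr)$ and the families $\mathcal G(B)$ for the residual balls $B$. Scaling and (11) bound the first contribution, since the measure of the 1-neighborhood of $K$ is bounded independently of $\psi$. Lemma 2 bounds the second by $C\varepsilon N^\theta$. This proves (9).

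**The neighborhood.** Let $U_\psi$ consist of the fields $\psi'\in\Psi$ that satisfy (10) for each good ball and for which $\Gamma_{\psi'}\cap K$ lies in the union of the open good and residual balls. By compactness of $R$ and $K$, it is an open neighborhood of $\psi$.

Suppose that $\psi'\in U_\psi$ carries a consistent set $S\subset K$. Rescale a good ball to $B(0,1)$, and write $H$ and $\delta$ for its parameters. We must show that the rescaled part of $S$ in this ball belongs to $\mathcal B(H,\delta)$.

By (10), each of its points $\omega=[v,y,s]$ has $|y-Hv|<\delta/2$, and hence $|\tau(\omega)|\le5/4$. The function $\gamma_\omega(w)-\langle w,Hw\rangle/2$ has gradient of norm less than $\delta/2$ as long as $(w,\gamma_\omega(w))\in R$. Moving along segments from $v$, we obtain
$$\bigl|\gamma_\omega(w)-\langle w,Hw\rangle/2-\tau(\omega)\bigr|\le\delta\qquad\text{for }|w|\le1.$$
The leaf cannot leave $R$ along the way, because this estimate keeps $|\gamma_\omega|\le11/4$.

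If there is a path from $\omega$ to $\omega'$, then $\gamma_{\omega'}\le\gamma_\omega$. Evaluating at $w=v'$ gives $\tau(\omega')\le\tau(\omega)+\delta$. Hence $S\in\mathcal H_\psi$. ∎

### 3.6. Gluing Local Solutions with Potentials

**Proposition 3.** *Let $f\ge0$ be continuous with compact support, and let $u$ be a smooth utility. Let $\delta\in(0,1)$ and $N_0,\varepsilon>0$. For all large $N$ there is a family $\mathcal H_N$ of consistent sets such that*
$$\liminf_{N\to\infty}N^{-\theta}W(\mathcal H_N,Nf)\ge\frac{W(\mathcal A_\delta,N_0)}{N_0^\theta(1+7\delta)^m}\,\bigl(J(f,u)-\varepsilon\bigr).$$

*Proof.* **Step 1: Cells.** The map $\Theta(x,z):=(x,u(x,z))$ is a diffeomorphism of the domain $O$ onto its image, with Jacobian $\partial_zu$. Let $\eta>0$ be small in terms of $\delta$ and $d$.

Choose finitely many disjoint compact boxes $P\subset\Theta(O)$. To each, attach an invertible matrix $M$ and numbers $\alpha,\rho>0$, such that on $\Theta^{-1}(P)$
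$$f\circ\omega_u>\rho,\qquad |\partial_zu/\alpha-1|<\eta,\qquad \|M^{-\top}A_uM^{-1}-I\|<\eta,$$
and such that
$$\sum_P\rho^\theta\,|\det M|\,\operatorname{vol}(P)/\alpha>J(f,u)-\varepsilon. \tag{12}$$
This is possible by continuity. With small boxes, $M\approx A_u^{1/2}$, $\alpha\approx\partial_zu$ and $\rho\approx f\circ\omega_u$, the sum is a Riemann sum for (1).

For each $P$, choose $r=r(N)$ such that $N\rho r^{2d+2}\ge N_0$ and $N\rho r^{2d+2}\to N_0$. Let $L(x,a):=(rM^{-1}x,\ \alpha r^2a)$. For each $k\in\mathbb Z^m$ with $(1+7\delta)Lk\in P$, put $q^k:=\Theta^{-1}((1+7\delta)Lk)$ and define the symmetry
$$T_k(x,y,z):=\omega_u(q^k)*\bigl(r\cdot(M^{-1}x,\ M^\top y,\ z)\bigr).$$
We call $T_k\mathcal A_\delta$ a *cell*. Let $\mathcal H_N$ be the sum of all cells, over all $P$ and $k$.

The symmetry $T_k$ acts on bundles by an affine bijection, which we use as local coordinates for the cell. In these coordinates, Taylor's formula gives, uniformly in $k$ and on bounded sets,
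$$u_k(x,z):=\frac{u(T_k(x,z))-u(q^k)}{\alpha r^2}=\frac{\partial_zu(q^k)}{\alpha}\Bigl(z-\tfrac12\langle x,M^{-\top}A_u(q^k)M^{-1}x\rangle\Bigr)+O(r).$$
By the choice of $\eta$, for large $N$ we have
$$|u_k-t|\le\delta^2/4\quad\text{on }Z:=\{(x,z):(x,t)\in[-5,5]^m\}. \tag{13}$$

The *territory* of the cell is the set of $q\in O$ with $\Theta(q)\in\Theta(q^k)+L[-3\delta,1+3\delta]^m$. In local coordinates this condition reads $(x,u_k)\in[-3\delta,1+3\delta]^m$. Territories belonging to one box are disjoint because $1+6\delta<1+7\delta$. Those belonging to different boxes are disjoint for large $N$.

**Step 2: Potentials.** Choose a member $S_k$ of each cell. For $\omega\in S_k$, define
$$\phi(\omega):=\min\bigl\{u(q(\omega'')):\ \omega''=\omega\text{, or }S_k\text{ contains a path from }\omega''\text{ to }\omega\bigr\}.$$
Then $\phi(\omega)\le u(q(\omega))$, and $\phi$ does not increase along arrows within $S_k$.

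Let $X_\omega$ be the set of bundles in $O$ that are affordable at $\omega$ and have utility at least $\phi(\omega)$. It is convex and contains $q(\omega)$. We claim that it lies in the territory of the cell.

Work in local coordinates. The path condition in $\mathcal A_\delta$ and (13) show that $u_k\ge t(\omega)-5\delta^2/4$ on $X_\omega$. For $(x',z')\in X_\omega\cap Z$, relations (5) and (13) then give
$$-\tfrac32\delta^2\le t'-t\le\delta|x'-x|-\tfrac12|x'-x|^2 .$$
Hence $|x'-x|\le3\delta$ and $t'-t\le\delta^2/2$. In particular, $X_\omega$ does not meet the boundary of $Z$. Being connected, it lies in $Z$. The same bounds now give $(x',u_k(x',z'))\in[-3\delta,1+3\delta]^m$ throughout $X_\omega$, which proves the claim.

Suppose that $\omega\to\omega'$ with $\omega'$ in another cell. Then $q(\omega')$ is affordable at $\omega$ but lies in another territory, so $q(\omega')\notin X_\omega$. It follows that
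$$\phi(\omega')\le u(q(\omega'))<\phi(\omega).$$
Every closed path therefore stays in one cell, and $\bigcup_kS_k$ is consistent.

**Step 3: Counting.** The cells have disjoint supports, because their territories are disjoint. For large $N$, we have $f\ge\rho$ on each support, so each cell contributes at least $W(\mathcal A_\delta,N_0)$. The number of cells belonging to $P$ is
$$(1+o(1))\,\frac{\operatorname{vol}(P)\,|\det M|}{\alpha(1+7\delta)^m\,r^{d+2}},\qquad\text{where}\quad r^{-(d+2)}=(1+o(1))\Bigl(\frac{N\rho}{N_0}\Bigr)^\theta.$$
The sum property and (12) complete the proof. ∎

### 3.7. Proof of the Limit Law

*Proof of Theorem 2.* First let $f$ be continuous and vanish outside a compact set $K\subset\{y<0\}$. Choose $Y$ to contain the slopes of $K$. In Proposition 3, take the supremum over $N_0$ and $u$, and let $\varepsilon,\delta\downarrow0$. Together with Proposition 2, this gives
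$$\lim_{N\to\infty}N^{-\theta}W(\mathcal G(K),Nf)=c\,J(f). \tag{14}$$
If $J(f)>0$, Proposition 3 with $\delta=1/2$ and $N_0=1$ shows that the limit is positive. Hence $c>0$. Propositions 1(b) and 2 now also show that, for continuous $f$, utilities with domain $\mathbb R^m$ suffice in (1).

Next let $f$ be regular. Fix a continuous $F\ge f$ with compact support in $\{y<0\}$. Let $\zeta:\Omega\to[0,1]$ be continuous, equal to $0$ when $q(\omega)$ or $\beta(\omega)$ is within $\eta/2$ of $E$, and equal to $1$ when both are farther than $\eta$ from $E$. Then
$$f^-:=\zeta f\le f\le f^+:=\zeta f+(1-\zeta)F,$$
and both bounds are continuous. Since $E$ is closed and null, (2) gives $J(f^+)-J(f^-)\to0$ as $\eta\downarrow0$. By monotonicity, (14) holds for $f$.

**Part 1.** For a family $\mathcal H$, let $\ell_n(\mathcal H)$ be the size of its largest member contained in $D_n$. Adding, deleting or replacing an observation changes this size by at most one. Comparison with a sample of Poisson size gives $|\mathbb E\ell_n(\mathcal H)-W_1(\mathcal H,nf)|\le\sqrt n$. The bounded differences inequality (McDiarmid 1989) gives
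$$\mathbb P\bigl(|\ell_n(\mathcal H)-\mathbb E\ell_n(\mathcal H)|>\varepsilon n^\theta\bigr)\le2\exp(-2\varepsilon^2n^{1/m}).$$
By the Borel–Cantelli lemma, every deterministic sequence of families satisfies
$$\ell_n(\mathcal H_n)=W_1(\mathcal H_n,nf)+o(n^\theta)\qquad\text{almost surely}. \tag{15}$$
Since $\ell_n(\mathcal G(K))=n\,\mathsf{HM}(D_n)$, Part 1 follows with $c_m=c^{(1)}$.

**Part 2.** Put $Z_k(N):=P_kN^k/k!$, with $P_0=1$, and let $a:=c^{(2)}J(f)$. Then (14) says that
$$Z(N):=\sum_{k\ge0}Z_k(N)=\exp\bigl((a+o(1))N^\theta\bigr).$$
Let $N_n:=(n/(\theta a))^{1/\theta}$. We claim that $Z_n(N_n)^{1/n}\to e^{1/\theta}$. The upper bound follows from $Z_n\le Z$.

For the lower bound, consider a random integer $X$ with $\mathbb P(X=k)=Z_k(N)/Z(N)$. For each fixed real $w$,
$$N^{-\theta}\log\mathbb Ee^{wX}\to a(e^{\theta w}-1).$$
By Chernoff's bound, $X/N^\theta\to\theta a$ in probability.

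Fix $\varepsilon\in(0,1/2)$ and take $N=(1+2\varepsilon)^{1/\theta}N_n$. For large $n$, some integer $j\in[\varepsilon n,3\varepsilon n]$ then satisfies
$$Z_{n+j}(N)\ge Z(N)/(4n)\ge e^{n/\theta+o(n)}.$$
Subsets of consistent sets are consistent, so $P_{n+j}\le P_nP_j$ and hence $Z_{n+j}\le Z_nZ_j$. By Lemma 2,
$$Z_j(N)\le(CNj^{-1/\theta})^j\le(C/\varepsilon)^{3\varepsilon n/\theta}.$$
Combining these bounds gives
$$\liminf_{n\to\infty}Z_n(N_n)^{1/n}\ge e^{1/\theta}(1+2\varepsilon)^{-1/\theta}(C/\varepsilon)^{-3\varepsilon/\theta}.$$
Letting $\varepsilon\downarrow0$ proves the claim. Stirling's formula now yields Part 2, with $\kappa_m=e^{-1}(e\theta c^{(2)})^{1/\theta}$. ∎

**Remark.** The proof also identifies which observations the index retains. Let $f$ be continuous. Almost surely, every limit point of fields in $\Psi$ that carry maximum consistent subsets of $D_n$ satisfies $\bar J(f,\psi)=J(f)$.

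Indeed, if $\bar J(f,\psi)<J(f)$, apply (9) with small $\varepsilon$. By (15), eventually no field in $U_\psi$ carries a maximum subset. Countably many such neighborhoods cover all these $\psi$.

### 3.8. Proof of the Small-Noise Formula

*Proof of Corollary 1.* The map $\omega\mapsto(x,\beta)$ preserves volume, so the observations have density
$$f_\sigma=\pi(\beta)\,\sigma^{-d}\,\nu\bigl((x-x_0(\beta))/\sigma\bigr).$$
This density is regular for small $\sigma$. Put $w:=\sqrt{\det\Sigma}$ and $J_0:=\int\pi^\theta w\,d\beta$. By Theorem 2, it suffices to show that $\sigma^{d\theta}J(f_\sigma)\to\nu(0)^\theta J_0$.

Under the substitution $q=q_0(\beta)$ we have $dq=w^2\,d\beta$. Hence $\sigma^{d\theta}J(f_\sigma,u_0)=\nu(0)^\theta J_0$, which gives the lower bound.

For the upper bound, let $u$ be any smooth utility and put $Q:=\{q:f_\sigma(\omega_u(q))>0\}$. On $Q$ we have $|q-q_0(\beta_u(q))|\le C\sigma$. So for small $\sigma$, the set $Q$ lies in a fixed compact subset of the domain of $u_0$, and $\beta_u=\beta_{u_0}+O(\sigma)$ on $Q$, uniformly in $u$. By the Cauchy–Schwarz inequality,
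$$\sigma^{d\theta}J(f_\sigma,u)\le\nu(0)^\theta\Bigl(\int_Q(\pi^\theta w)(\beta_u)\det A_u\,dq\Bigr)^{1/2}\Bigl(\int_Q(\pi^\theta/w)(\beta_u)\,dq\Bigr)^{1/2}.$$
The first integral is at most $J_0$, because $\beta_u$ is injective with Jacobian $\det A_u$. The second is at most $\int(\pi^\theta/w)(\beta_{u_0})\,dq+o(1)=J_0+o(1)$, uniformly in $u$. ∎

## 4. Computing the Index via Partitioning

In this section, we turn the gluing construction into an algorithm. We then use the limit law to evaluate the relaxation of He and Hu.

### 4.1. An Asymptotically Optimal Algorithm

The algorithm solves small cells exactly, as in the method of Karp (1977) for the traveling salesman problem. Here the shape of the cells depends on an unknown preference, so the algorithm also searches over partitions. We count arithmetic operations and comparisons at unit cost.

**Theorem 3.** *For each fixed $m$, there is a deterministic algorithm that returns a consistent subset $S_n$ of any dataset of size $n$ in $O(n^{1+1/m}\log^2n)$ operations. For every regular density $f$, which the algorithm does not know,*
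$$\frac{|S_n|}{n\,\mathsf{HM}(D_n)}\to1\qquad\text{almost surely}.$$

*Proof.* A *template* is a finite list of rational data for Proposition 3: a polynomial $u$, an open box $O$, numbers $\delta$ and $N_0$, and quadruples $(P,M,\alpha,\rho)$. To *run* a template, take $N=n$ and $r=1/\lfloor(n\rho/N_0)^{1/(2m)}\rfloor$, and proceed as follows.

1. Assign to each cell the observations in its support.
2. By exhaustive search, find a largest member of each cell among those observations.
3. Test the union for GARP.

Fix an enumeration of all templates. The algorithm runs the first $\lfloor\log n\rfloor$ of them. It abandons any run that is undefined or exceeds $n^{1+1/m}\log n$ operations. It returns the largest union that passed the test, or the empty set if there is none. The running time and the consistency of the output are immediate.

Now fix $f$ and $\varepsilon>0$. By Section 3.7, there are a continuous $f^-\le f$ and a smooth utility $u$ on $\mathbb R^m$ with $J(f^-,u)$ arbitrarily close to $J(f)$. Let $O$ be a bounded open rational box containing all bundles in the support of $f$. Approximate $u$ in $C^2(\bar O)$ by a polynomial with rational coefficients. This preserves the conditions of Definition 3 and changes $J(f^-,u)$ arbitrarily little.

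The remaining data in Proposition 3 can also be taken rational. By (6) and (15), some fixed template therefore produces, almost surely for all large $n$, a consistent set of size at least $(c_mJ(f)-\varepsilon)n^\theta$.

It remains to check that this run is eventually never abandoned. The points $q^k$ can be computed by bisection in $z$ to accuracy $r^3$. This does not affect Proposition 3, since the resulting error is $O(r)$ in local coordinates, where the territories are separated by gaps of width $\delta$. Evaluating $\Theta$ and using binary search locates each observation's territory. Step 1 thus costs $O(n\log n)$.

There are $O(n^\theta)$ cells, each of probability $O(1/n)$. The probability that some cell contains at least $j$ observations is at most $Cn\,C^j/j!$. This is summable in $n$ for $j=\lceil(\log_2n)/(2m)\rceil$. So Step 2 almost surely costs $O(n^{1+1/m})$.

Finally, the union has size $O(n^\theta)$ by Theorem 2. GARP can be tested in quadratic time using strongly connected components (Talla Nobibon et al. 2015). Step 3 therefore costs $O(n^{2\theta})=O(n^{1+1/m})$.

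Letting $\varepsilon\downarrow0$ along a sequence and applying Theorem 2 completes the proof. ∎

### 4.2. The Gap of the Compact Formulation

Following He and Hu (2026), let $\tilde a_{ij}$ equal $n/(n+1)$, $0$ or $-1/(n+1)$ according as $b(\omega_i,\omega_j)$ is positive, zero or negative. Put $\tilde a_{ij}^-:=\max\{-\tilde a_{ij},0\}$. The linear relaxation of their formulation maximizes $\frac1n\sum_i\xi_i$ over $\xi\in[0,1]^n$ and $\phi\in\mathbb R^n$, subject to the following constraints for all $i\ne j$:
$$\tilde a_{ij}^-\xi_i\le\phi_i,\qquad \phi_j\le1-\tilde a_{ij}^-\xi_i,\qquad \phi_i-\phi_j\ge(1-\tilde a_{ij})\xi_i-1,$$
$$\xi_i+\xi_j\le1\quad\text{if }\tilde a_{ij}+\tilde a_{ji}<0.$$
Denote its value by $\mathsf{LP}(D)$.

**Corollary 2.** *For every regular density, almost surely $\mathsf{LP}(D_n)\to1/2$, and hence*
$$\frac{\mathsf{LP}(D_n)}{\mathsf{HM}(D_n)}=(1+o(1))\,\frac{n^{(m-1)/(2m)}}{2c_mJ(f)}.$$

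*Proof.* The point $\xi_i=\phi_i=1/2$ is feasible, so $\mathsf{LP}\ge1/2$.

For the upper bound, let $e$ be a unit vector and put $\omega_\eta:=(\eta e,-\eta e,-\eta^2/2)$. For every $\omega$,
$$b(\omega,\omega*\omega_\eta)=b(\omega*\omega_\eta,\omega)=-\eta^2/2.$$
The map $\omega\mapsto\omega*\omega_\eta$ is affine, preserves volume, and tends to the identity as $\eta\downarrow0$. Given $\varepsilon>0$, we can therefore fix $\eta>0$ with
$$\int\min\{f(\omega),f(\omega*\omega_\eta)\}\,d\omega\ge1-\varepsilon.$$

Partition the support of $f$ into finitely many Borel sets $F_j$, so small that $b$ is negative in both directions between any point of $F_j$ and any point of $F_j*\omega_\eta$. For each $j$, match as many observations as possible between these two sets. By the strong law of large numbers, the total number $k$ of pairs is eventually at least $(1-2\varepsilon)n$.

Each observation belongs to at most two pairs, and each pair satisfies $\xi_i+\xi_{i'}\le1$. Therefore
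$$2\sum_i\xi_i\le k+(2n-2k)\le(1+2\varepsilon)n.$$
This proves the first claim, and the second follows from Theorem 2. ∎

## 5. Comparison with Computational Results

We have run no new experiments. The table uses the purely random two-good instances in Table 2 of He and Hu (2026), all of which they solved to optimality. The relaxation values are approximations obtained from their mean index and mean gap.

| $n$ | Mean $\mathsf{HM}$ | $n^{1/4}\times$ mean $\mathsf{HM}$ | Approximate $\mathsf{LP}$ |
|---|---|---|---|
| 200 | 0.5225 | 1.96 | 0.55 |
| 500 | 0.4456 | 2.11 | 0.52 |
| 1000 | 0.3838 | 2.16 | 0.51 |

The figures are compatible with convergence of the rescaled index and with the limit $1/2$ for the relaxation.

Their perturbed Cobb–Douglas instances have mean indices above $0.8$ and nearly exact relaxations. These instances are far from the limiting regime. Corollary 2 shows that their small gaps cannot persist as $n$ grows with the noise level fixed.

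## 6. Conclusion

For independent observations with a regular density, one functional determines both the leading term of the Houtman–Maks index and the exponential rate of the probability of passing GARP. The limit law gives the normalization needed to compare indices across large sample sizes, and it shows that the index reflects substitutability as well as error. The proof also yields an asymptotically optimal algorithm in dimensions where exact computation is NP-hard.

The results have two main limits. The constants $c_m$ and $\kappa_m$ are characterized by the local problem (6) but are not evaluated. We also obtain no rate of convergence, so Theorem 3 makes no claim about performance at practical sample sizes.
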